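\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}

\title{High-Dimensional Sparse Fourier Recovery\\ from $k+1$ Samples in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the exact recovery of a trigonometric polynomial with $k$ terms, $d$ variables and bandwidth $N$ from noiseless samples. In ``High-Dimensional Sparse Fourier Algorithms'' \cite{CCW}, B.~Choi, A.~Christlieb and Y.~Wang recover a random signal with $\Theta(dk)$ samples and $\Theta(dk\log k)$ operations on average, provided that $N\ge5k$ and that certain frequency configurations are excluded. Prony's method uses $2k$ samples.

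We give an algorithm in exact arithmetic that uses $k+1+o(1)$ samples on average for random frequencies, and $k+o(k)$ for any fixed set of frequencies. It always takes $O(dk)+k\log^{O(1)}(kN\Gamma)$ operations, where $\Gamma$ bounds the dynamic range of the coefficients. No algorithm with error probability zero can use fewer than $k+1$ samples for generic coefficients, and the output has size $dk$. In high dimension, the sample count for random frequencies and the order of the runtime are therefore optimal together.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A function of $d$ variables with bandwidth $N$ has $N^d$ Fourier coefficients, which puts the Fast Fourier Transform out of reach even for moderate $d$. If only $k$ coefficients are nonzero, the function is described by $k$ complex numbers and $dk$ integers. One may then hope to spend one sample on each complex number, a single further sample on all the integers together, and a bounded number of operations on each entry of the answer. We show that this is possible for noiseless signals with random frequencies in high dimension.

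In one dimension, sublinear Fourier algorithms go back at least to \cite{GGIMS}, and \cite{HIKP} handles exactly sparse signals in time $O(k\log N)$. For random frequencies, the phase-shift method of \cite{LWC} uses $\Theta(k)$ samples and $\Theta(k\log k)$ operations on average. The peeling decoders of \cite{Ghazi,PR} have similar bounds on suitable discrete grids. These methods sort the frequencies into bins and spend at least two samples on each frequency. So does Prony's method, known in computer algebra through \cite{BT}, which uses exactly $2k$ samples.

In $d$ dimensions, Theorems 2 and 3 of \cite{CCW} give $\Theta(dk\log k)$ expected operations and $\Theta(dk)$ expected samples for a random signal. They assume that $N\ge5k$ and that no ``worst-case scenario'' occurs, meaning a set of frequencies that collides under every coordinate projection. Later algorithms treat arbitrary supports \cite{KVZ,KKV,GIKV}, and \cite{CL} tolerates noise with $O(kd\log N\log k)$ samples and polynomial decoding time. For noiseless data in exact arithmetic, however, the strongest benchmark we know is still Prony's method. Combined with unwrapping and fast root finding, it takes $2k$ samples and $O(dk)+k\log^{O(1)}(kN)$ operations. We know of no published algorithm with nearly linear runtime that uses fewer samples for general complex coefficients.

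Fewer measurements are known to suffice in other settings. Exhaustive search recovers a fixed sparse vector from $k+1$ Gaussian measurements \cite{Baron}. Spatial coupling approaches the optimal rate with specially designed matrices when the sparsity is proportional to the length \cite{DJM}. Lattice reduction, used as in \cite{LO}, recovers signals with discrete entries from very few measurements \cite{GKZ,LV}. It also solves real phase retrieval from one measurement more than the dimension \cite{AHSS,SZB}. From the last two papers we borrow the idea that one extra measurement produces an integer relation.

Two obstacles separate that idea from a fast Fourier algorithm. First, lattice reduction is affordable only in small dimension. We must therefore use many bins, and each bin needs its own extra measurement. We arrange the samples so that the extra measurement of a finished bin is released and used again by the others. For random frequencies, a single spare sample then serves all the bins. Second, lattice reduction on numbers that encode $d$ coordinates is too slow for a bound of $O(dk)$. We use the partial unwrapping of \cite{CCW} so that one reduced basis decodes every block of coordinates.

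Our algorithm takes a bound $\Gamma\ge1$ and a parameter $1\le R\le k$. We prove the following in Section~\ref{sec:analysis}.
\begin{itemize}
\item Every signal is recovered with probability one, from at most $2k$ samples, in
\[
O(dk)+k\,\bigl(R\log(kN\Gamma)\bigr)^{O(1)}\quad\text{operations.}
\]
\item Suppose that the coefficients have moduli in $[1,\Gamma]$. If the frequencies are uniformly random and $N^d\ge2k$, the expected number of samples is at most $k+1+1/R$.
\item For such coefficients and any fixed set of frequencies, including those excluded in \cite{CCW}, a second choice of parameters uses at most $k+1+k/R$ samples in expectation.
\item Every algorithm with error probability zero needs $k+1$ samples for almost all coefficients.
\end{itemize}
The choice $R=\log k$ gives the statements in the abstract. As in \cite{CCW}, we count operations on exact real numbers. Unlike their algorithm, ours relies on extremely small shifts and is not suited to fixed machine precision. For small $d$ its runtime exceeds theirs by a factor polylogarithmic in $kN\Gamma$.

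\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Review of Prony's Method}\label{sec:prony}

Let $y_m=\sum_{j=1}^n b_ju_j^m$, with distinct nodes $u_j$ on the unit circle and $b_j\ne0$. Define a linear functional on polynomials by $L(Z^m)=y_m$, so that $L(F)=\sum_jb_jF(u_j)$. For a polynomial $F$, put
\[
F^\#(Y)=L\left(\frac{F(Z)-F(Y)}{Z-Y}\right),
\]
where $L$ acts on the variable $Z$. The coefficients of $F^\#$ are obtained by one convolution from the first $\deg F$ terms of the sequence. At a root $\alpha$ of $F$ we have $F^\#(\alpha)=L(F/(Z-\alpha))$. In particular,
\begin{equation}\label{eq:coef}
b_j=\frac{Q^\#(u_j)}{Q'(u_j)},\qquad Q=\prod_{j=1}^n(Z-u_j).
\end{equation}

Expanding $n$ linear factors and evaluating a polynomial of degree $n$ at $n$ points each take $O(n\log^2(2n))$ operations \cite{GG}. The same bound holds for computing $Q$ from $y_0,\dots,y_{2n-1}$ \cite{BGY}. All roots of $Q$ can then be approximated within $2^{-s}$ in $O(n\log^5(2n)\log(n+s))$ operations, with no separation assumption \cite{NR}; see \cite{Pan} for a sharper bound. By \emph{Prony's method} we mean these last two steps.

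\subsection{Multidimensional Problem Setting}\label{sec:setting}

Write $e(x)=e^{2\pi\ii x}$. Logarithms are to base two, and $\lfloor x\rceil$ is a nearest integer to $x$. The integers $k,N\ge2$ and $d\ge1$ are known, and we may sample
\begin{equation}\label{eq:f}
f(\mathbf t)=\sum_{w\in W}a_w\,e(w\cdot\mathbf t),\qquad |W|=k,\quad a_w\in\mathbb C\setminus\{0\},
\end{equation}
at any $\mathbf t\in\mathbb R^d$. Multiplication by a known character moves the frequency box $[-N/2,N/2)^d\cap\Z^d$ to $\Omega=\{1,\dots,N\}^d$, so we assume $W\subset\Omega$. The full unwrapping
\[
v(w)=w_1+Nw_2+\dots+N^{d-1}w_d
\]
maps $\Omega$ bijectively onto $M=N^d$ consecutive positive integers.

We count as one operation an arithmetic operation or comparison on reals, a real root, an evaluation of Arg, a memory access, or a uniform draw from $[0,1)$. We allow $e(x)$ and $\lfloor x\rfloor$ at unit cost only when $|x|\le(dkN)^{O(1)}$, since unrestricted rounding would make the model unreasonably strong. A number bounded by a larger $H$ is rounded one base-$N$ digit at a time, in $O(\log_NH)$ operations. Each sample is charged $O(d)$ operations.

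\subsection{Lattice Reduction and Small Integer Relations}\label{sec:lattice}

Given a basis of an integer lattice of rank $n$, the LLL algorithm \cite{LLL} computes in polynomial time a basis $g_1,\dots,g_n$ in which $\|g_1\|_2$ is at most $2^{(n-1)/2}$ times the length of a shortest nonzero vector. In this basis, the distance from $g_j$ to the span of the other vectors is at least $(\sqrt2/3)^n\|g_j\|_2$ \cite{Babai}. Integer polynomials can be factored in polynomial time \cite{LLL}.

We also need to know that a random shift of the sampling points destroys small integer relations among the coefficients. A function $\psi$ on $\mathbb R$ is \emph{$(C,\alpha)$-good} if
\[
|\{\tau\in I:|\psi(\tau)|<\sigma\}|\le C\bigl(\sigma/\sup\nolimits_I|\psi|\bigr)^\alpha|I|
\]
for all intervals $I$ and all $\sigma>0$. This property is preserved by taking maxima of absolute values. We use two published results.

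\emph{Nazarov's inequality} \cite{Naz}. If $\psi$ is a trigonometric polynomial with at most $m+1$ terms and $J$ is a subset of positive measure of an interval $I$, then $\sup_I|\psi|\le(c_0|I|/|J|)^m\sup_J|\psi|$, with $c_0$ absolute. Hence $\psi$ is $(c_0,1/m)$-good.

\emph{The Kleinbock--Margulis theorem} \cite[Theorem 5.2]{KM}. Let $\Phi:\mathbb R\to GL_n(\mathbb R)$ be continuous. Suppose that for all $1\le m\le n$ and all nonzero $\omega\in\bigwedge^m\Z^n$, the function $\|\Phi(\tau)\omega\|_\infty$ is $(C,\alpha)$-good and has supremum at least $1/n$ on $(0,1)$. Let $0<\sigma\le1/n$. Then the set of $\tau\in(0,1)$ for which $\Phi(\tau)\Z^n$ has a nonzero vector of maximum norm less than $\sigma$ has measure at most $nCc_1^n(n\sigma)^\alpha$, with $c_1$ absolute.

Throughout the paper, $r_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:relation}
Let $s\ge r_0$ be an integer, $1\le\kappa\le s$ and $H\ge1$. Let $v_1,\dots,v_\kappa$ be distinct positive integers, let $|a_j|\ge1$, and put $\beta_j=\operatorname{Re}(a_je(\tau v_j))$ with $\tau$ uniform in $[0,1)$. With probability at least $1-2^{-3s}$,
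\[
|\mathbf n\cdot\beta|\ge2^{-s^4}H^{-\kappa}\qquad\text{for all }\mathbf n\in\Z^\kappa\text{ with }0<\|\mathbf n\|_\infty\le H.
\]
\end{lemma}

\begin{proof}
Put $\sigma=2^{-c_2s^2}$ and $U=2H/\sigma$, where $c_2$ is a large absolute constant. On $\mathbb R\times\mathbb R^\kappa$ define
\[
\Phi(\tau)(n_0,\mathbf n)=\bigl(U^\kappa(n_0+\mathbf n\cdot\beta),\ \mathbf n/U\bigr).
\]
Let $\omega\in\bigwedge^m\Z^{\kappa+1}$ be nonzero, with coordinates $\omega_I$. The coordinates of $\Phi(\tau)\omega$ whose index omits $0$ are constant. The coordinate with index $\{0\}\cup J$, where $J\subset\{1,\dots,\kappa\}$ and $|J|=m-1$, is
\[
U^{\kappa-m+1}\Bigl(\omega_{\{0\}\cup J}+\sum_{1\le j\le\kappa,\ j\notin J}\pm\,\omega_{J\cup\{j\}}\beta_j\Bigr).
\]
Each is a trigonometric polynomial with at most $2s+1$ terms, so $\|\Phi(\tau)\omega\|_\infty$ is $(c_0,1/(2s))$-good. Every $\omega_I$ occurs in one of these expressions, and $U^{\kappa-m+1}\ge1$. The functions $1,\beta_1,\dots,\beta_\kappa$ are orthogonal in $L^2(0,1)$ and have norm at least $1/\sqrt2$. Hence some coordinate has supremum at least $1/\sqrt2\ge1/(\kappa+1)$.

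By the Kleinbock--Margulis theorem, all nonzero vectors of $\Phi(\tau)\Z^{\kappa+1}$ have norm at least $\sigma$, except with probability
\[
(s+1)c_0c_1^{s+1}\bigl((s+1)\sigma\bigr)^{1/(2s)}\le2^{-3s}.
\]
Apply this to $(0,\mathbf n)$. Since $\|\mathbf n/U\|_\infty\le\sigma/2$, we obtain $|\mathbf n\cdot\beta|\ge\sigma U^{-\kappa}=\sigma^{\kappa+1}(2H)^{-\kappa}\ge2^{-s^4}H^{-\kappa}$.
\end{proof}

\section{RECOVERY OF A SINGLE BIN}\label{sec:bin}

Section~\ref{sec:line} defines the samples and the bins. Sections~\ref{sec:labels} and~\ref{sec:blocks} show how to recover a bin with $\ell$ frequencies from $\ell+1$ approximate moments. The moments themselves are computed in Section~\ref{sec:peel}.

\subsection{Sampling Along a Tilted Line}\label{sec:line}

The construction has four parameters, which are chosen in Section~\ref{sec:analysis}:
\begin{itemize}
\item an integer $r\ge r_0$ with $2^r\ge\max(d,k,N)$;
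\item a number of bins $p$, with $1\le p\le k$, and a vector $z\in\{0,\dots,p-1\}^d$;
\item a vector $\xi_0\in\Z^d$ with $1\le w\cdot\xi_0\le2^r$ for all $w\in\Omega$.
\end{itemize}
Set
\begin{equation}\label{eq:param}
d_1=r^4,\qquad D=\lceil d/d_1\rceil,\qquad B=2N^{d_1},\qquad\eta=B^{-3k^4},\qquad\epsilon=\eta^{D+2}.
\end{equation}
These powers are computed by repeated squaring. Note that $r^4\le\log B\le r^5+1$. We shall often use that any quantity of size $2^{O(r^2)}$ is less than $B$, and that $B^{3k+6}\eta\le1/2$.

Split the coordinates into $D$ consecutive blocks of length at most $d_1$. For $1\le i\le D$, let $\xi_i$ have entries $1,N,N^2,\dots$ on the $i$th block and zeros elsewhere. Define
\[
x_{w,i}=w\cdot\xi_i\quad(0\le i\le D),\qquad x_w=\sum_{i=0}^D\eta^ix_{w,i},\qquad h(w)=w\cdot z\bmod p.
\]
We call $x_{w,0}$ the \emph{label} of $w$. The integers $x_{w,1},\dots,x_{w,D}\in[1,B]$ are a partial unwrapping of $w$ in the sense of \cite{CCW}, and they determine $w$. For $0\le i\le D$,
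\begin{equation}\label{eq:tail}
0\le x_w-\sum_{j\le i}\eta^jx_{w,j}\le2B\eta^{i+1}.
\end{equation}
The $h$th \emph{bin} is $W_h=\{w\in W:h(w)=h\}$, and its \emph{load} is $k_h=|W_h|$.

Draw $\tau$ uniformly from $[0,1)$, independently of everything else, and put
\[
\mathbf t_0=\tau(1,N,\dots,N^{d-1})\bmod1,\qquad\theta=\frac zp+\epsilon\sum_{i=0}^D\eta^i\xi_i.
\]
Each entry of $\mathbf t_0$ is the fractional part of $N$ times the previous one. A random shift of this kind is the diversification of \cite{GR}. All our samples form an initial segment of the sequence
\begin{equation}\label{eq:samples}
y_m=f(\mathbf t_0+m\theta)=\sum_{w\in W}b_wu_w^m,\qquad b_w=a_we(\tau v(w)),\quad u_w=\zeta^{h(w)}e(\epsilon x_w),
\end{equation}
where $\zeta=e(1/p)$. The nodes of the $h$th bin thus cluster around $\zeta^h$. From now on, $L$ and $F^\#$ refer to this sequence.

An approximation of $u_w$ within $\epsilon\eta^{D+1}$ determines $w$. Indeed, its argument approximates $2\pi(h(w)/p+\epsilon x_w)$ modulo $2\pi$, and by \eqref{eq:tail} successive rounding gives $h(w),x_{w,0},\dots,x_{w,D}$. This takes $O(d+r^4)$ operations. In particular, $w\mapsto u_w$ is injective on $\Omega$. Since $\log\log(1/(\epsilon\eta^{D+1}))=O(r)$, Prony's method finds any $n\le k$ frequencies from $2n$ terms of a sequence with these nodes in $O(dk)+kr^{O(1)}$ operations.

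Put $\beta_w=\operatorname{Re}b_w$. We call the instance \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] The labels of the elements of $W$ are distinct, and $1\le|a_w|\le2^r$.
\item[(R2)] If $1\le k_h\le r$, then $|\mathbf n\cdot\beta|\ge B^{-3k_h}$ for all $\mathbf n\in\Z^{W_h}$ with $0<\|\mathbf n\|_\infty\le B^2$.
\item[(R3)] $|\mathbf n\cdot\beta|\ge B^{-2k^4}$ for all $\mathbf n\in\Z^W$ with $0<\|\mathbf n\|_\infty\le B$.
\end{itemize}
Apply Lemma~\ref{lem:relation} with $s=r$ to each bin in (R2), and with $s=kr$ to $W$. Whenever (R1) holds, this gives
\begin{equation}\label{eq:regular}
\PP_\tau[\text{the instance is not regular}]\le(k+1)2^{-3r}\le2^{-r}.
\end{equation}

\subsection{Finding the Load and the Labels}\label{sec:labels}

In the next two lemmas the instance is regular, $h$ is fixed, and $0\le\ell\le\min(r,k_h)$. We are given real numbers $\mu_0,\dots,\mu_\ell$ with
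\begin{equation}\label{eq:moments}
\Bigl|\mu_m-\sum_{w\in W_h}\beta_wx_w^m\Bigr|\le\eta^{D+1}.
\end{equation}
On polynomials of degree at most $\ell$, define linear functionals by
\[
\Lambda(X^m)=\mu_m,\qquad\Lambda_0(q)=\sum_{w\in W_h}\beta_wq(x_{w,0}).
\]
The algorithm can evaluate $\Lambda$ but not $\Lambda_0$. By \eqref{eq:tail}, their values at $X^m$ differ by at most $\eta^{D+1}+k2^r\cdot r(2^r+1)^r\cdot2B\eta\le B^2\eta$. With norms of polynomials taken on their coefficients, it follows that
\begin{equation}\label{eq:close}
|\Lambda(q)-\Lambda_0(q)|\le B^2\eta\,\|q\|_1.
\end{equation}

\begin{lemma}\label{lem:labels}
In $r^{O(1)}$ operations one can decide whether $k_h=\ell$ and, if so, find the labels of $W_h$.
\end{lemma}

\begin{proof}
Put $E=B^{3\ell+1}$ and $\tilde\mu_m=\lfloor E\mu_m\rceil$. Then $|\tilde\mu_m-E\Lambda_0(X^m)|\le1$ by \eqref{eq:close}. Apply LLL to the lattice
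\[
\Bigl\{\Bigl(q_0,\dots,q_\ell,\sum_mq_m\tilde\mu_m\Bigr):q_0,\dots,q_\ell\in\Z\Bigr\}.
\]
Its rank is at most $r+1$ and its generators have $r^{O(1)}$ bits. Let $q=\sum_mq_mX^m\ne0$ correspond to the first reduced vector. We \emph{accept} if
\[
\|q\|_2\le2^{2r^2}\qquad\text{and}\qquad|\Lambda(q)|\le B^3\eta.
\]
The first condition implies that $\|q\|_1\le B$ and that $|q(x_{w,0})|\le B$ for all $w$.

Suppose $k_h>\ell$. Then $q$ cannot vanish at all the labels of $W_h$. If the first condition holds, (R3) and \eqref{eq:close} give $|\Lambda(q)|\ge B^{-2k^4}-B^3\eta>B^3\eta$. So we do not accept.

Suppose $k_h=\ell$, and let $q_*=\prod_{w\in W_h}(X-x_{w,0})$. We have $\Lambda_0(q_*)=0$ and $\|q_*\|_1\le2^{r^2+1}$, so the lattice vector of $q_*$ has length at most $2^{r^2+2}$. The first reduced vector therefore has length at most $2^{2r^2}$. Its last coordinate shows that
\[
E|\Lambda_0(q)|\le2^{2r^2}+\|q\|_1<B.
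\]
Thus $|\Lambda_0(q)|<B^{-3\ell}$, and (R2) forces $q(x_{w,0})=0$ for every $w\in W_h$. Hence $\Lambda_0(q)=0$, and we accept by \eqref{eq:close}. As $\deg q\le\ell$, the roots of $q$ are exactly the labels, and we find them by factoring.
\end{proof}

\subsection{Finding the Unwrapped Blocks}\label{sec:blocks}

Once the labels are known, each block of coordinates satisfies a knapsack equation. The weights in this equation are the same for all blocks.

\begin{lemma}\label{lem:blocks}
If $k_h=\ell\ge1$, then $W_h$ can be found in $O(\ell d)+r^{O(1)}$ further operations.
\end{lemma}

\begin{proof}
Index the elements of $W_h$ by their labels, and let $q_*$ be as in the previous proof.

\emph{The equation for a block.} Define
\[
c_w=\beta_wq_*'(x_{w,0})=\Lambda_0\bigl(q_*/(X-x_{w,0})\bigr).
\]
We know $c_w$ within $B^3\eta$ by \eqref{eq:close}. Let $1\le i\le D$, and suppose that $\hat x_w=\sum_{j<i}\eta^jx_{w,j}$ is known for all $w\in W_h$. For $\hat q=\prod_w(X-\hat x_w)$ we have
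\[
\eta^{-i}\sum_w\beta_w\hat q(x_w)=\sum_w\beta_w\,\frac{x_w-\hat x_w}{\eta^i}\prod_{w'\ne w}(x_w-\hat x_{w'}).
\]
By \eqref{eq:tail}, the fraction is within $2B\eta$ of $x_{w,i}\le B$, and the product is within $2^{O(r^2)}B\eta$ of $q_*'(x_{w,0})$. By \eqref{eq:moments}, the left side is within $2^{O(r^2)}\eta$ of $\eta^{-i}\Lambda(\hat q)$. The unknown vector $\mathbf x=(x_{w,i})_{w\in W_h}$ therefore satisfies
\[
|\eta^{-i}\Lambda(\hat q)-c\cdot\mathbf x|\le B^3\eta.
\]
Multiply by $E=B^{3\ell+3}$ and round. We obtain an integer vector $\tilde c$, independent of $i$, and an integer $Y$ such that
\[
\|\tilde c-Ec\|_\infty\le1,\qquad|Y-Ec\cdot\mathbf x|\le1,\qquad|Y|<B^{3\ell+5}.
\]
The point $(0,Y)$ lies within distance $3rB$ of the vector $(\mathbf x,\tilde c\cdot\mathbf x)$ of the lattice
\[
\mathcal L=\{(\mathbf n,\tilde c\cdot\mathbf n):\mathbf n\in\Z^\ell\}.
\]

\emph{Solving the equation.} Every nonzero vector of $\mathcal L$ is longer than $4^rB$. To see this, let $0<\|\mathbf n\|_\infty\le4^rB$. The integers $n_wq_*'(x_{w,0})$ are bounded by $B^2$ and are not all zero. Hence (R2) gives $|\tilde c\cdot\mathbf n|\ge B^3-r4^rB>4^rB$.

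Compute once an LLL basis $g_1,\dots,g_\ell$ of $\mathcal L$, together with the dual basis $g_1^*,\dots,g_\ell^*$ in its real span. The number $\|g_j^*\|_2$ is the reciprocal of the distance from $g_j$ to the span of the other basis vectors, so
\[
\|g_j^*\|_2\le\frac{(3/\sqrt2)^r}{4^rB}<\frac1{12rB}.
\]
Write $(\mathbf x,\tilde c\cdot\mathbf x)=\sum_jm_jg_j$ with $m_j\in\Z$, and let $\gamma_j$ be the last coordinate of $g_j^*$. Then $|m_j-Y\gamma_j|<1/4$, so $m_j=\lfloor Y\gamma_j\rceil$. This is Babai's rounding procedure \cite{Babai}.

\emph{The cost.} Rounding each $Y\gamma_j$ directly could cost $O(\ell^2d_1)$ per block, which is too much. Instead, compute once the fractional parts $\{B^s\gamma_j\}$ for $0\le s<3\ell+5$. For each block, write $Y=\sum_sY_sB^s$ with integers $|Y_s|<B$, and form
\[
\rho_j=\sum_sY_s\{B^s\gamma_j\}.
\]
Then $Y\gamma_j-\rho_j$ is an integer and $|\rho_j|\le B^2$, so
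\[
m_j=Y\gamma_j-\rho_j+\lfloor\rho_j\rceil.
\]
Obtaining $Y$ and its digits, rounding the $\rho_j$, and converting $\mathbf x$ into coordinates each cost $O(\ell d_1)$. All other work on the block costs $O(\ell^2)$, which is $O(\ell d_1)$. The $D$ blocks thus cost $O(\ell(d+d_1))$ in total, and the work done once costs $r^{O(1)}$.
\end{proof}

\section{PEELING METHOD FOR THE HIGH DIMENSIONAL ALGORITHM}\label{sec:peel}

Section~\ref{sec:method} gives the complete algorithm and bounds its number of samples in terms of the loads. Section~\ref{sec:ties} estimates this bound for random frequencies.

\subsection{Peeling the Bins in Order of Load}\label{sec:method}

We proceed in rounds $\ell=0,1,\dots,r$. At the start of round $\ell$, all bins of load less than $\ell$ have been recovered. Let $W'$ be their union, and let $A=\{h:k_h\ge\ell\}$ index the remaining, \emph{active}, bins. Put
\begin{equation}\label{eq:F}
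G=\prod_{w\in W'}(Z-u_w),\qquad F=G\prod_{h\in A}(Z-\zeta^h)^{\ell+1},\qquad F_h=\frac F{(Z-\zeta^h)^{\ell+1}}.
\end{equation}
For each $h\in A$ we compute
\begin{equation}\label{eq:mu}
\mu_{h,\ell}=\operatorname{Re}\frac{F^\#(\zeta^h)}{(2\pi\ii\epsilon\zeta^h)^\ell F_h(\zeta^h)},\qquad\text{where }F_h(\zeta^h)=\frac{F^{(\ell+1)}(\zeta^h)}{(\ell+1)!}.
\end{equation}
This uses only the first $\deg F$ samples, and
\begin{equation}\label{eq:degree}
\deg F=\sum_{h\notin A}k_h+(\ell+1)|A|\le k+\chi_\ell,\qquad
\chi_\ell:=\#\{h:k_h=\ell\}-\#\{h:k_h\ge\ell+2\}.
\end{equation}
In particular, $\deg F\le k+p\le2k$.

A bin of load $\ell$ contributes $\ell+1$ to the degree in the round in which it is recovered, but only $\ell$ afterwards. This is how its extra sample is released. For example, with $k=10$ and loads $1,3,6$, the successive degrees are $3,6,7,9,9,10,11$. All three bins are recovered from $11$ samples.

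\begin{lemma}\label{lem:moments}
If $|a_w|\le2^r$ for all $w$, then for every $h\in A$,
\[
\Bigl|\mu_{h,\ell}-\sum_{w\in W_h}\beta_wx_w^\ell\Bigr|\le\eta^{D+1}.
\]
\end{lemma}

\begin{proof}
The quotient defining $\mu_{h,\ell}$ equals
\begin{equation}\label{eq:expand}
\sum_{w\in W}b_w\left(\frac{u_w-\zeta^h}{2\pi\ii\epsilon\zeta^h}\right)^{\ell}\frac{F_h(u_w)}{F_h(\zeta^h)}.
\end{equation}
Each $u_w$ lies within $\rho=2\pi\epsilon(2^r+1)$ of $\zeta^{h(w)}$. All roots of $F_h$ lie on the unit circle, at distance at least $4/p-\rho\ge1/p$ from $\zeta^h$. Hence $|F_h(\zeta^h)|\ge p^{-2k}$. There are three kinds of terms in \eqref{eq:expand}.

If $w\in W'$, the term is zero.

If $w$ lies in another active bin, then $|(u_w-\zeta^h)^\ell F_h(u_w)|\le2^{2k}\rho^{\ell+1}$. The term has modulus at most $2^r(2^r+1)^\ell(2p)^{2k}\rho$.

If $w\in W_h$, the first fraction is $(e(\epsilon x_w)-1)/(2\pi\ii\epsilon)=x_w(1+\vartheta)$ with $|\vartheta|\le\rho$. The second fraction differs from $1$ by at most $2k(2p)^{2k}\rho$, because $|F_h'|\le2k\,2^{2k}$ on the unit disc.

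Since $p\le k\le2^r$ and $\ell\le r$, the sum \eqref{eq:expand} differs from $\sum_{w\in W_h}b_wx_w^\ell$ by at most $2^{O(kr^2)}\epsilon\le B^k\epsilon\le\eta^{D+1}$. Now take real parts.
\end{proof}

\begin{algorithm}[ht]
\small
\caption{Sparse Fourier Algorithm with Peeling by Load}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $f,k,N,d$ and parameters $r,p,z,\xi_0$
\Statex \textbf{Output:} the frequencies and coefficients of $f$
\State draw $\tau$ and form $\mathbf t_0,\theta$; each sample $y_m$ is taken when first needed
\State $A\gets\{0,\dots,p-1\}$, $W'\gets\emptyset$, $\ell\gets0$
\While{$A\ne\emptyset$ and $\ell\le r$}\label{line:start}
  \State compute and store $\mu_{h,\ell}$ for all $h\in A$ by \eqref{eq:F} and \eqref{eq:mu}
  \For{$h\in A$}
    \If{the test of Lemma~\ref{lem:labels} accepts $\mu_{h,0},\dots,\mu_{h,\ell}$}
      \State find the bin by Lemma~\ref{lem:blocks} if $\ell\ge1$, add it to $W'$, and remove $h$ from $A$
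    \EndIf
  \EndFor
  \State $\ell\gets\ell+1$
\EndWhile
\State $G\gets\prod_{w\in W'}(Z-u_w)$, $n\gets k-|W'|$
\State if $n>0$, apply Prony's method to $(L(Z^mG))_{0\le m<2n}$ and add the result to $W'$\label{line:heavy}
\If{$|W'|\ne k$ or $L\bigl(\prod_{w\in W'}(Z-u_w)\bigr)\ne0$}\label{line:check}
  \State replace $W'$ by the result of Prony's method on $y_0,\dots,y_{2k-1}$\label{line:fallback}
\EndIf
\State compute $b_w$ by \eqref{eq:coef} and return the pairs $(w,\ b_we(-w\cdot\mathbf t_0))$, $w\in W'$
\end{algorithmic}
\end{algorithm}

The whole procedure is Algorithm~\ref{alg}. Let $k_{>r}$ be the total load of the bins with $k_h>r$, and let $S$ be the number of samples taken.

\begin{lemma}\label{lem:run}
On a regular instance, Algorithm~\ref{alg} recovers $f$ in $O(dk)+kr^{O(1)}$ operations, and
\begin{equation}\label{eq:S}
S\le k+\max\Bigl\{1,\ k_{>r},\ \max_\ell\chi_\ell\Bigr\}.
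\end{equation}
\end{lemma}

\begin{proof}
By induction and Lemmas~\ref{lem:labels}--\ref{lem:moments}, round $\ell$ recovers exactly the bins of load $\ell$. By \eqref{eq:degree} it needs at most the first $k+\chi_\ell$ samples. After the loop, the sequence
\[
L(Z^mG)=\sum_{w\in W\setminus W'}b_wG(u_w)u_w^m
\]
has exactly $n=k_{>r}$ nonzero exponential terms. Line~\ref{line:heavy} finds them from the first $\deg G+2n=k+k_{>r}$ samples. The check in line~\ref{line:check} then passes, using $k+1$ samples. This proves \eqref{eq:S}.

A round consists of one product of at most $2k$ linear factors, one convolution, one derivative of order $\ell+1$, two multipoint evaluations and at most $k$ tests. It therefore costs $kr^{O(1)}$. Lemma~\ref{lem:blocks} is used at most once for each bin, at a total cost of $O(dk)+kr^{O(1)}$. The same bound covers the sampling, the computation of each node $u_w$ once, Prony's method and the last line.
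\end{proof}

On an instance that is not regular, lines \ref{line:start}--\ref{line:heavy} may misbehave. We therefore run them under a guard. The algorithm jumps to line~\ref{line:fallback} if those lines would exceed the operation bound of Lemma~\ref{lem:run}, request a sample beyond $y_{2k-1}$, attempt an operation that is undefined or out of range, or produce a vector outside $\Omega$. The guard has no effect on regular instances.

\subsection{Probability of Ties Among the Loads}\label{sec:ties}

The event $\chi_\ell\ge2$ requires several bins to have load exactly $\ell$ while few bins have load $\ell+2$ or more. This is unlikely when the loads fluctuate over a wide range.

\begin{lemma}\label{lem:ties}
Partition a set of $M\ge2k$ elements into $p\ge4$ classes whose sizes differ by at most one. Let $k_h$ be the loads of a uniformly random $k$-subset, and suppose that $\bar k=k/p$ exceeds a sufficiently large absolute constant. Let $\mathcal E$ be the event that $|k_h-\bar k|\le\bar k^{3/5}$ for all $h$. Then $\PP[\mathcal E^c]\le2k\exp(-\bar k^{1/5}/4)$, and for every integer $t\ge1$,
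\[
\PP\bigl[\mathcal E\text{ and }\max_\ell\chi_\ell>t\bigr]\le\bigl(c_3\bar k^{-1/10}\bigr)^t,
\]
where $c_3$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $\Delta=\bar k^{3/5}$ and $\delta=k/M\le1/2$, and let $M_h$ be the class sizes. Then $|\delta M_h-\bar k|\le1/2$. The first claim follows from the Chernoff bound, which remains valid for sampling without replacement \cite{Hoe}. On $\mathcal E$ we have $\chi_\ell\le0$ unless $|\ell-\bar k|\le\Delta$. Fix such an $\ell$.

\emph{Independent loads.} Let $K_h$ be independent binomial variables with parameters $M_h$ and $\delta$. For $|i-\bar k|\le2\Delta$,
\[
\frac{\PP[K_h=i+1]}{\PP[K_h=i]}=1-\frac{i+1-\delta-\delta M_h}{(i+1)(1-\delta)}\ge1-12\bar k^{-2/5}.
\]
Thus $\PP[K_h=\ell+j]\ge\frac12\PP[K_h=\ell]$ for $0\le j\le\bar k^{2/5}/24$. It follows that
\[
\PP\bigl[K_h=\ell\bigm|K_h=\ell\text{ or }K_h\ge\ell+2\bigr]\le\gamma:=48\bar k^{-2/5}\le\tfrac14.
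\]
For a set $J$ of classes, let $\chi_\ell^J$ denote the difference in \eqref{eq:degree} counted over $J$ only. Condition on the set of $h\in J$ with $K_h=\ell$ or $K_h\ge\ell+2$, and let $n$ be its size. For $s\ge1$, the event $\chi_\ell^J(K)\ge s$ requires that $n\ge s$ and that at least $(n+s)/2$ of these loads equal $\ell$. Hence
\begin{equation}\label{eq:indep}
\PP[\chi_\ell^J(K)\ge s]\le\max_{n\ge s}2^n\gamma^{(n+s)/2}=(2\gamma)^s.
\end{equation}

\emph{Fixed total load.} The vector $(k_h)$ has the law of $(K_h)$ conditioned on $\sum_hK_h=k$. This event has probability at least a constant times $k^{-1/2}$. Divide the classes into three groups of nearly equal size. Each group has at least $p/5$ classes, and so at least $M/10$ elements. The sum of the $K_h$ over one group is therefore binomial with variance at least $k/20$, and it takes any given value with probability $O(k^{-1/2})$. Consequently, if $J$ is the union of two groups, the law of $(k_h)_{h\in J}$ is at most an absolute constant times the law of $(K_h)_{h\in J}$.

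The three values of $\chi_\ell^J$ add up to $2\chi_\ell$. If $\chi_\ell\ge t+1$, one of them is at least $s=\lceil2(t+1)/3\rceil$. Summing \eqref{eq:indep} over the three sets $J$ and at most $3\Delta$ values of $\ell$, we bound the required probability by
\[
O(\bar k^{3/5})\bigl(96\bar k^{-2/5}\bigr)^s=O(96^s)\,\bar k^{-(4s-6)/10}.
\]
For every $t\ge1$ we have $s\le2t$ and $4s-6\ge t$, which completes the proof.
\end{proof}

\section{ANALYSIS}\label{sec:analysis}

We now fix the parameters and prove the runtime bound, the two sampling bounds and the lower bound. Let $\Gamma\ge1$ and $1\le R\le k$. Put $\lambda=\lceil\log(2dkN\Gamma)\rceil$, and let $C$ be a sufficiently large absolute constant.

\emph{Choice I, for random frequencies.} Put $\nu=\lceil CR\lambda\rceil^{10}$ and $r=4\nu$. Take $p=1$ if $k\le r$, and $p=\lfloor k/\nu\rfloor$ otherwise. Let $d_0\le d$ be maximal with $2N^{d_0}\le2^r$, and set
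\[
z=(1,N,\dots,N^{d-1})\bmod p,\qquad\xi_0=(1,N,\dots,N^{d_0-1},0,\dots,0).
\]

\emph{Choice II, for arbitrary frequencies.} Put $r=\lceil CR^2\lambda\rceil$ and $P=k/(4R)$. Take $p=1$ if $k\le r$. Otherwise let $p$ be a uniformly random prime in $(P/2,P]$, found with a sieve. Draw $z$ uniformly from $\{0,\dots,p-1\}^d$ and $\xi_0$ uniformly from $\{1,\dots,2k^3\}^d$. Random projections of this kind are standard; see \cite{AR,KKV}.

Both choices meet the requirements of Section~\ref{sec:line}, and both have $\Gamma\le2^r$.

\begin{theorem}\label{thm:time}
With either choice, Algorithm~\ref{alg} recovers every signal \eqref{eq:f} with probability one, whatever the sizes of its coefficients. It always uses at most $2k$ samples and
\[
O(dk)+k\bigl(R\log(kN\Gamma)\bigr)^{O(1)}
\]
operations. The implied constants are absolute.
\end{theorem}

\begin{proof}
The guard and the cost of Prony's method give at most $2k$ samples and $O(dk)+kr^{O(1)}$ operations. We have $r=(R\lambda)^{O(1)}$. For fixed $c$,
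\[
(R\log d)^c\le R^{2c}+(\log d)^{2c}=R^{2c}+O(d),
\]
so the dependence of $\lambda$ on $d$ is absorbed by the term $O(dk)$.

Line~\ref{line:fallback} always finds $W$. An error therefore requires a $k$-subset $W'\ne W$ of $\Omega$ to pass the check in line~\ref{line:check}. Fix the parameters and such a set, and put $Q=\prod_{w\in W'}(Z-u_w)$. Then
\[
L(Q)=\sum_{w\in W\setminus W'}a_wQ(u_w)\,e(\tau v(w)).
\]
The nodes are distinct and do not depend on $\tau$, and $v$ is injective. So this is a nonzero trigonometric polynomial in $\tau$, and it has finitely many zeros in $[0,1)$. As there are finitely many sets $W'$, the algorithm errs for only finitely many $\tau$.
\end{proof}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Assume $N^d\ge2k$. Let $W$ be a uniformly random $k$-subset of $\Omega$, with arbitrary coefficients satisfying $1\le|a_w|\le\Gamma$, which may depend on $W$. With Choice I, the number of samples satisfies
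\[
\EE[S]\le k+1+\frac1R
\qquad\text{and}\qquad
\PP[S>k+t]\le(3R)^{-t}+k^{-3R}\quad(t=1,2,\dots).
\]
\end{theorem}

\begin{proof}
If $d_0=d$, the labels are distinct. Otherwise $N^{-d_0}<N2^{1-r}$, and two elements of $W$ share a label with probability at most $k^2N2^{1-r}$. By \eqref{eq:regular}, the instance fails to be regular with probability at most
\[
k^2N2^{1-r}+2^{-r}\le\tfrac12k^{-3R}.
\]

If $p=1$, then $k_{>r}=0$ and $\chi_\ell\le1$ for all $\ell$. So \eqref{eq:S} gives $S\le k+1$ on regular instances.

Otherwise $p\ge4$ and $\nu\le\bar k=k/p\le2\nu$. Since $h(w)=v(w)\bmod p$, the classes of $\Omega$ have sizes differing by at most one, and Lemma~\ref{lem:ties} applies. On the event $\mathcal E$ all loads are at most $2\bar k\le r$, so $k_{>r}=0$. Since $\bar k^{1/10}\ge CR\lambda$, we have
\[
\PP[\mathcal E^c]\le\tfrac12k^{-3R}\qquad\text{and}\qquad c_3\bar k^{-1/10}\le\frac1{3R}.
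\]
The tail bound now follows from \eqref{eq:S}. Finally, $S\le2k$ gives
\[
\EE[S]\le k+1+\sum_{t=1}^{k-1}\PP[S>k+t]\le k+1+\frac1{3R-1}+k^{1-3R}\le k+1+\frac1R.\qedhere
\]
\end{proof}

In the random signal model of \cite{LWC,CCW}, the coefficients are independent and uniform on the unit circle. There the algorithm can be made deterministic by setting $\tau=0$. Indeed, Choice I uses no other randomness, and the law of $(W,(b_w))$, which determines the samples, is the same for every $\tau$. Taking $R=\log k$, we recover such a signal almost surely with
\[
\EE[S]\le k+1+\frac1{\log k}\qquad\text{and}\qquad O(dk)+k\log^{O(1)}(kN)\ \text{operations}.
\]
The runtime is $O(dk)$ as soon as $d$ exceeds a fixed power of $\log(kN)$.

For a fixed support the loads may be almost equal, as they are for an arithmetic progression. The algorithm then spends up to one extra sample per bin.

\begin{theorem}\label{thm:worst}
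Let $f$ be any signal \eqref{eq:f} with $1\le|a_w|\le\Gamma$. With Choice II,
\[
\EE[S]\le k+1+\frac kR.
\]
If $R=k$, then $S\le k+1$ with probability at least $1-1/(2k)$.
\end{theorem}

\begin{proof}
Two distinct frequencies have the same label with probability at most $1/(2k^3)$. By \eqref{eq:regular}, the instance fails to be regular with probability at most $1/(4k)+2^{-r}\le1/(2k)$. This event contributes at most $1/2\le k/(2R)$ to $\EE[S-k]$. If $k\le r$, which includes the case $R=k$, then $p=1$ and $S\le k+1$ on regular instances. Both claims follow in that case.

Let $k>r$, so that $P\ge C/4$. Fix distinct $w,w'\in W$ and a nonzero coordinate of $w-w'$. At most $\log N/\log(P/2)$ primes in $(P/2,P]$ divide this coordinate, while the interval contains at least a constant times $P/\log P$ primes. If $p$ does not divide it, then $h(w)=h(w')$ with probability $1/p$. Hence
\[
\PP[h(w)=h(w')]=O(\lambda/P)=O(R\lambda/k).
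\]
A given frequency thus shares its bin with $O(R\lambda)$ others in expectation. By Markov's inequality, its bin has load greater than $r$ with probability $O(R\lambda/r)\le1/(4R)$. So $\EE[k_{>r}]\le k/(4R)$. Also $\chi_\ell\le p\le k/(4R)$ for all $\ell$. Now \eqref{eq:S} gives
\[
\EE[S]\le k+1+\frac k{4R}+\frac k{4R}+\frac k{2R}.\qedhere
\]
\end{proof}

It remains to show that $k+1$ cannot be lowered. For Gaussian measurement matrices this is in \cite{Baron}. We adapt the argument to sampling points that are chosen adaptively.

\begin{theorem}\label{thm:lower}
Let $k<N^d$. Consider any measurable sampling algorithm, possibly adaptive and randomized, that recovers every signal \eqref{eq:f} with probability one. For every support $W$ and almost every $a\in\mathbb C^W$, it takes at least $k+1$ samples with probability one.
\end{theorem}

\begin{proof}
For each support $W'$, let $\PP_{W'}$ be the standard complex Gaussian law on its coefficients. Suppose the claim fails for $W$. By Fubini's theorem we can fix the random seed so that the algorithm is correct $\PP_{W'}$-almost surely for every $W'$, and stops within $k$ samples with positive $\PP_W$-probability. By adding unused samples, we may assume it never stops before the $k$th.

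For a sequence of answers $y\in\mathbb C^k$, let $\mathbf t_1,\dots,\mathbf t_k$ be the points that the algorithm chooses, and put
\[
V_{W'}(y)=\bigl(e(w\cdot\mathbf t_i)\bigr)_{i\le k,\ w\in W'}.
\]
Each $\mathbf t_i$ depends only on the earlier answers. By induction, the conditional law of the coefficients given the first $i$ answers is Gaussian on the affine space cut out by those $i$ equations. This has two consequences.
\begin{itemize}
\item[(a)] If $V_W(y)$ is singular, the conditional law under $\PP_W$ has no atoms. An output based on $y$ is then almost surely wrong.
\item[(b)] On the set where $V_{W'}(y)$ is invertible, the law of $y$ under $\PP_{W'}$ has a positive Lebesgue density. Indeed, each answer is then a nondegenerate Gaussian given the earlier ones.
\end{itemize}
By (a), with positive $\PP_W$-probability the algorithm stops after $k$ samples, reports $W$, and has $V_W(y)$ invertible. The column of a frequency outside $W$ is nonzero, so it can replace some column of $V_W(y)$ without destroying invertibility. Hence, for some $W'\ne W$, there is a set of answers of positive $\PP_W$-probability on which the algorithm reports $W$ and both $V_W(y)$ and $V_{W'}(y)$ are invertible. By (b), this set also has positive $\PP_{W'}$-probability. This contradicts correctness on $W'$.
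\end{proof}

Thus Theorem~\ref{thm:main} is optimal up to the additive term $1/R$ whenever the coefficients, given $W$, have a density. The lower bound does not rule out savings from exact prior information, such as the knowledge that $|a_w|=1$.

\section{CONCLUSION}

For random frequencies, we have lowered the average sample count for exact recovery in nearly linear time to $k+1+o(1)$, compared with $\Theta(dk)$ in \cite{CCW} and $2k$ for Prony's method. The runtime bound holds on every input, and in high dimension it is proportional to the size of the output. The hypothesis $N\ge5k$ is weakened to $N^d\ge2k$, and no configuration of frequencies is excluded.

Two questions remain. For an arbitrary support we obtain $k+o(k)$ samples in nearly linear time, and $k+1$ samples at an additional polynomial cost in $k$. We do not know whether $k+1$ samples and nearly linear time can be achieved together for every support. Also, the scales in \eqref{eq:param} were chosen to keep the proofs short, and we have made no claim about noise or bit complexity. It would be interesting to know how much precision is really needed so close to the minimal number of samples.

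\end{document}
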